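\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf How much can demand noise improve profit in Brownian joint pricing and inventory control?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study long-run average profit in a continuous-review inventory system with backlogging, a fixed ordering cost and a convex holding/shortage cost. Net demand is Brownian, and a price chosen from a compact interval controls both its drift $\mu$ and its variance $\sigma^2$. We compare the optimal loss, measured from the profit of a firm with no setup, holding or shortage costs, with the optimal loss in the absence of noise. For $\sigma^2$ proportional to $\mu^\eta$, noise increases the loss in every instance if and only if $0\le\eta\le1$. For any other $\eta$, let $R$ be the ratio of the largest demand rate to the smallest. The least possible ratio of the two losses has exact order $R^{-\min\{|\eta|/4,\,|\eta-1|/2\}}$ for linear holding and shortage costs. For convex costs its order is $R^{-\min\{|\eta|/3,\,|\eta-1|\}}$, up to a logarithmic factor. For smooth instances with interior optimal prices we also compute the leading effect of small noise. With linear demand, linear costs and interior optimal prices, small multiplicative noise raises the optimal profit if the deterministic profit is below $4/9$ of the frictionless profit, and lowers it if the deterministic profit is above that level.
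\end{abstract}

\section{Introduction}

Uncertain demand is normally counted as a cost, and the deterministic version of a model is normally used as a bound on what can be earned. For example, \cite{Zheng1992} shows that the optimal cost of a stochastic $(Q,r)$ system is at least that of the corresponding EOQ model, and \cite{GvR1994} bound the revenue from dynamic pricing by that of a deterministic problem. This paper asks whether such a bound holds when prices and orders are chosen jointly under Brownian demand, and by how much it can fail.

Inventory control with Brownian demand goes back to \cite{Bather1966}. Diffusion models with state-dependent but uncontrolled coefficients are solved by \cite{HSZ2017} and \cite{WeiYao2020}. For joint pricing and ordering with a fixed cost, see \cite{RRS1992} for deterministic demand, \cite{CSL2004} for periodic review, and \cite{ChaoZhou2006} for Poisson demand. \cite{CWY2010} treat Brownian demand whose variance may depend on the demand rate, with finitely many price segments and no backlog.

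The closest work is \cite{Yao2016}, which allows backlog and continuous repricing and takes the variance to be constant. Assuming that its optimality equation has a smooth solution, that paper proves that an $(s,S,\mathbf p)$ policy maximizes average profit. It also finds that the marginal value of inventory is \emph{increasing} below a nonpositive level $z^*$. \cite{CaoYao2018} prove existence in a related two-sided problem, again with constant variance; their Remark 2.1 notes the difficulty of letting the control affect the variance.

Yao's policy is exactly optimal in his model, so a higher profit can come only from relaxing a hypothesis. The increasing branch suggests which one. Below $z^*$ the relative value function is convex, so the firm would welcome more variance there. With constant variance it cannot act on this preference. We let the variance depend on the price and determine how far the profit can then be improved.

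We measure performance by the \emph{loss}, which is the gap between the average profit and the frictionless monopoly profit. Let $L$ and $L_0$ be the optimal losses with and without noise. There are three contributions. First, we prove that $L>L_0$ whenever the variance is nondecreasing in the demand rate and the variance-to-mean ratio is nonincreasing in it. This covers Yao's model. Second, we bound $L/L_0$ from below for an arbitrary positive continuous variance function. For every power law $\sigma^2\propto\mu^\eta$ with $\eta\notin[0,1]$, we construct instances that attain these bounds, within an absolute constant for linear costs and within a logarithmic factor for convex costs. In particular, if the range of demand rates is wide enough, multiplicative noise can remove almost the whole loss. Third, under smoothness and interiority conditions we find the leading term of $L-L_0$ for small noise. It shows that noise can be profitable even with linear demand and linear costs, and gives the exact threshold.

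That a controller may profit from choosing a high variance is a classical idea in gambling theory, and the importance of the ratio $\mu/\sigma^2$ for controlled diffusions is known from \cite{PS1985}. In inventory theory, \cite{RLS1998} show that one random newsvendor demand can have a larger variance and a lower cost than another. There, however, deterministic demand remains best. We know of no earlier example in the Brownian pricing and inventory model where noise beats deterministic demand, and of no earlier bound on the gain.

Section \ref{sec:model} contains the model and the theorems. Section \ref{sec:opt} solves the control problem. The lower bounds are proved in Section \ref{sec:lower}, the matching examples are given in Section \ref{sec:examples}, and small noise is treated in Section \ref{sec:small}. Section \ref{sec:concl} concludes. Throughout, $z^\pm=\max\{\pm z,0\}$, and $\underline f$ and $\bar f$ denote the minimum and maximum of a continuous function $f$ of the price.

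\section{Model and main results}\label{sec:model}

\subsection{Model}

Prices lie in $P=[\underline p,\bar p]$, where $0\le\underline p<\bar p$. The inventory level starts from $x$ and evolves as
\[
Z_t=x-\int_0^t\mu(p_\tau)\dd\tau-\int_0^t\sigma(p_\tau)\dd B_\tau+y_t ,
\]
where $B$ is a standard Brownian motion and $y_t$ is the total quantity of the $N_t$ orders placed in $[0,t]$. An order of size $\xi>0$ costs $K+k\xi$, with $K,k>0$. Holding and shortage costs accrue at rate $h(Z_t)$. As in \cite{Yao2016}, demand is net of returns and is valued at the current price.

An \emph{admissible policy} $\phi$ consists of a filtered probability space carrying $B$, a progressively measurable price process with values in $P$, and an adapted, right-continuous order process with $\E[N_t+y_t]<\infty$ for all $t$. Its average profit is
\[
\AP(x,\phi)=\liminf_{t\to\infty}\frac1t\,
\E\Big[\int_0^t\big(p_\tau\mu(p_\tau)-h(Z_\tau)\big)\dd\tau-KN_t-ky_t\Big].
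\]

\begin{assumption}\label{as:mu}
The functions $\mu,\sigma:P\to(0,\infty)$ are continuous, and $\mu$ is strictly decreasing.
\end{assumption}

\begin{assumption}\label{as:h}
The function $h$ is convex and polynomially bounded, with $h(0)=0$ and $h(z)>0$ for $z\ne0$.
\end{assumption}

An \emph{instance} is a choice of $(P,\mu,\sigma,h,K,k)$ satisfying these assumptions. It has \emph{linear costs} if $h(z)=h_+z^++h_-z^-$ for constants $h_\pm>0$.

Let $\gamma^*=\sup_\phi\AP(x,\phi)$, and let $\gamma_0$ be the same supremum with $\sigma$ replaced by zero. We will see that neither depends on $x$. Define the frictionless profit and the two losses by
\[
\gamma_F=\max_{p\in P}(p-k)\mu(p),\qquad L=\gamma_F-\gamma^*,\qquad L_0=\gamma_F-\gamma_0 .
\]
The loss of a policy $\phi$ is $\gamma_F-\AP(x,\phi)$. We also write
\[
\ell(p)=\gamma_F-(p-k)\mu(p),\qquad a(p)=\frac{\sigma^2(p)}2,\qquad \theta(p)=\frac{a(p)}{\mu(p)} .
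\]
Note that $\min_P\ell=0$.

\subsection{Main results}

The first theorem gives a condition under which the deterministic model bounds the profit.

\begin{theorem}\label{thm:harm}
Let Assumptions \ref{as:mu} and \ref{as:h} hold, and suppose that
\begin{equation}\label{eq:cond}
\mu(p)<\mu(p')\quad\Longrightarrow\quad a(p)\le a(p')\ \text{ and }\ \theta(p)\ge\theta(p').
\end{equation}
Then $L>L_0$, that is, $\gamma^*<\gamma_0$.
\end{theorem}

If $\sigma^2$ is proportional to $\mu^\eta$, then \eqref{eq:cond} holds exactly for $0\le\eta\le1$. The endpoint $\eta=0$ is the model of \cite{Yao2016}, and $\eta=1$ is the scaling of Poisson demand. Multiplicative noise is the case $\eta=2$.

To describe what happens outside this range, fix $R>1$. Let $\varrho(\eta,R)$ be the infimum of $L/L_0$ over all instances in which $\sigma^2$ is proportional to $\mu^\eta$ and $\bar\mu/\underline\mu=R$. Let $\varrho_{\rm lin}(\eta,R)$ be the infimum over those of them that have linear costs.

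\begin{theorem}\label{thm:gain}
\begin{itemize}
\item[(1)] Let Assumptions \ref{as:mu} and \ref{as:h} hold, and put $\alpha=\bar a/\underline a$ and $\beta=\bar\theta/\underline\theta$. Then
\[
L/L_0\ge\tfrac18\max\{\alpha^{-1/3},\beta^{-1}\}.
\]
With linear costs, $L/L_0\ge\frac18\max\{\alpha^{-1/4},\beta^{-1/2}\}$.
\item[(2)] Let $\eta\notin[0,1]$ and $R>1$, and put
\[
\kappa_1=\min\Big\{\frac{|\eta|}4,\frac{|\eta-1|}2\Big\},\qquad
\kappa_2=\min\Big\{\frac{|\eta|}3,|\eta-1|\Big\}.
\]
Then
\begin{align*}
\tfrac18R^{-\kappa_1}&\le\varrho_{\rm lin}(\eta,R)\le5R^{-\kappa_1},\\
\tfrac18R^{-\kappa_2}&\le\varrho(\eta,R)\le10(1+\kappa_2\ln R)R^{-\kappa_2}.
\end{align*}
\end{itemize}
\end{theorem}

Together the two theorems show that an instance with $\sigma^2\propto\mu^\eta$ and $\gamma^*\ge\gamma_0$ exists if and only if $\eta\notin[0,1]$. For multiplicative noise and linear costs, the smallest loss ratio has order $R^{-1/2}$.

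The policy behind the upper bounds uses two prices. It charges a price with low variance while stock is on hand, and a price with high variance during a stockout. Most stockouts then end quickly without an order. Occasionally one reaches a distant reorder point, also quickly, and a single setup clears the whole backlog. The firm therefore orders in large lots although its inventory is close to zero most of the time.

These examples need a wide range of demand rates. The next result concerns a fixed instance with small noise. It is convenient to use the demand rate $\nu\in[\underline\mu,\bar\mu]$ as the control and to set $c(\nu)=\ell(\mu^{-1}(\nu))$. By Proposition \ref{prop:opt} below, an optimal deterministic policy has the band $(s_0,S_0)=\{z:h(z)<L_0\}$, and at level $z$ it uses a rate $\nu(z)$ that maximizes $(L_0-h(z)-c(\nu))/\nu$. This rate is unique if $c$ is strictly convex. Put
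\[
\nu_0=\nu(s_0)=\nu(S_0),\qquad \nu_1=\nu(0),\qquad T_0=\int_{s_0}^{S_0}\frac{\mathrm dz}{\nu(z)} .
\]
Thus $\nu_0$ is the frictionless monopoly rate, $\nu_1$ is the rate at zero inventory, and $T_0$ is the cycle length.

\begin{assumption}\label{as:small}
\begin{itemize}
\item[(a)] $\sigma^2(p)=2\eps v(\mu(p))$, where $v$ is positive and twice continuously differentiable.
\item[(b)] $c$ is twice continuously differentiable with $c''>0$, and $h$ is continuously differentiable on $\R\setminus\{0\}$.
\item[(c)] $\nu_0$ and $\nu_1$ lie in the open interval $(\underline\mu,\bar\mu)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:small}
Under Assumptions \ref{as:mu}--\ref{as:small}, $L=L_0+\Lambda\eps^2+o(\eps^2)$ as $\eps\downarrow0$, where
\begin{equation}\label{eq:Lambda}
2T_0\Lambda=\frac{v(\nu_0)^2}{\nu_0^3}\big(h'(S_0)-h'(s_0)\big)
-\int_{s_0}^{S_0}\frac{v'(\nu)^2-v(\nu)^2/\nu^2}{\nu^3c''(\nu)}\bigg|_{\nu=\nu(z)}h'(z)^2\dd z .
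\end{equation}
With linear costs this becomes
\begin{equation}\label{eq:Lambdalin}
\Lambda=\frac{h_++h_-}{2T_0}\bigg[\frac{v(\nu_0)^2}{\nu_0^3}
-\int_{\nu_1}^{\nu_0}\frac{v'(\nu)^2-v(\nu)^2/\nu^2}{\nu^2}\dd\nu\bigg].
\end{equation}
\end{theorem}

For $v(\nu)=1$, $\nu$ and $\nu^2$, the bracket in \eqref{eq:Lambdalin} equals
\[
\tfrac13\big(2\nu_0^{-3}+\nu_1^{-3}\big),\qquad \nu_0^{-1},\qquad 3\nu_1-2\nu_0,
\]
respectively. So small additive noise costs an amount of exact order $\sigma^4$. Small multiplicative noise is profitable when deterministic pricing cuts the demand rate by more than one third during a cycle.

\begin{example}
Let $\mu(p)=A-p$ and $v(\nu)=\nu^2$, let the costs be linear, and let Assumption \ref{as:small}(c) hold. Then $\nu_0=(A-k)/2$, $\gamma_F=\nu_0^2$ and $c(\nu)=(\nu-\nu_0)^2$. Since $(L_0-c(\nu))/\nu=2\nu_0-\nu-\gamma_0/\nu$, we have $\nu_1=\sqrt{\gamma_0}$. Hence, for all sufficiently small $\eps>0$,
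\[
\gamma^*>\gamma_0\quad\text{if }\gamma_0<\tfrac49\gamma_F,
\qquad
\gamma^*<\gamma_0\quad\text{if }\gamma_0>\tfrac49\gamma_F .
\]
For instance, take $A=3$, $k=1$, $P=[1,11/4]$, $h(z)=|z|$ and $K=2/3$. Proposition \ref{prop:opt} gives $\gamma_0=1/4$ and $T_0=2$, so $\gamma^*=\frac14+\frac14\eps^2+o(\eps^2)$. With additive noise $v=1$, the same data give $\gamma^*=\frac14-\frac53\eps^2+o(\eps^2)$.
\end{example}

\begin{remark}
All of these statements concern the Brownian model of net demand. We make no claim about point-process models that it may be used to approximate. Also, condition \eqref{eq:cond} is shown to be necessary only within the power family, with $R$ unrestricted.
\end{remark}

The three proofs compare the same two functions, namely the marginal value of inventory with and without noise. We construct them next.

\section{Optimal policy}\label{sec:opt}

This section follows the verification method of \cite{Yao2016} and the cycle calculations of \cite{HSZ2017} and \cite{WeiYao2020}. We give proofs because those papers do not cover a controlled variance.

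For a trial value $\lambda$ of the loss, define
\begin{equation}\label{eq:g}
G(y)=\max_{p\in P}\frac{y-\ell(p)}{\mu(p)},\qquad g_\lambda(z)=G(\lambda-h(z)).
\end{equation}
We have $G(0)=0$, and the difference quotients of $G$ lie in $[1/\bar\mu,1/\underline\mu]$. In particular, $g_\lambda(z)>0$ if and only if $h(z)<\lambda$. The optimality equation is
\begin{equation}\label{eq:ode}
\min_{p\in P}\big\{\mu(p)u(z)+\ell(p)-a(p)u'(z)\big\}=\lambda-h(z),\qquad z\in\R .
\end{equation}
When $a=0$, its solution is $g_\lambda$. When $a$ is constant, it is the equation of \cite{Yao2016} for $w=u+k$.

A \emph{price rule} is a Borel map $q:\R\to P$. We write $a_q=a\circ q$, and similarly for other functions of the price. Put
\begin{equation}\label{eq:uq}
E_q(z,y)=\exp\Big(-\int_z^y\frac{\mathrm dt}{\theta_q(t)}\Big),\qquad
u^q_\lambda(z)=\int_z^\infty\frac{\lambda-\ell_q(y)-h(y)}{a_q(y)}E_q(z,y)\dd y .
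\end{equation}
The following lemma is proved in Appendix \ref{app}. Part (3) extends Proposition 5.1 of \cite{Yao2016}.

\begin{lemma}\label{lem:ode}
Let Assumption \ref{as:mu} hold, let $h$ be continuous and polynomially bounded, and let $\lambda\in\R$.
\begin{itemize}
\item[(1)] Equation \eqref{eq:ode} has a unique polynomially bounded $C^1$ solution $u_\lambda$. There is a Borel function $\vartheta:\R\to[\underline\theta,\bar\theta]$ such that
\begin{equation}\label{eq:avg}
\vartheta u_\lambda'=u_\lambda-g_\lambda,\qquad
u_\lambda(z)=\int_z^\infty\frac{g_\lambda(y)}{\vartheta(y)}\exp\Big(-\int_z^y\frac{\mathrm dt}{\vartheta(t)}\Big)\dd y .
\end{equation}
Thus $u_\lambda(z)$ is a weighted average of $g_\lambda$ over $(z,\infty)$.
\item[(2)] $u_\lambda\ge u^q_\lambda$ for every price rule $q$. Equality holds for the rule $q_\lambda$ that selects the smallest minimizer in \eqref{eq:ode}.
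\item[(3)] Under Assumption \ref{as:h}, $u_\lambda(z)\to-\infty$ as $|z|\to\infty$, and there is $z^*<0$ such that $u_\lambda'>0$ on $(-\infty,z^*)$ and $u_\lambda'<0$ on $(z^*,\infty)$.
\end{itemize}
\end{lemma}

The $(s,S,q)$ policy charges $q(Z_t)$ and orders up to $S$ whenever the inventory is at or below $s$.

\begin{lemma}\label{lem:cycle}
Under Assumptions \ref{as:mu} and \ref{as:h}, for $s<S$ the $(s,S,q)$ policy is admissible and its loss is
\begin{equation}\label{eq:cycle}
\frac{K+\int_s^\infty(\ell_q+h)\rho\dd y}{\int_s^\infty\rho\dd y},
\qquad\text{where}\quad
\rho(y)=\frac1{a_q(y)}\int_s^{\min\{y,S\}}E_q(z,y)\dd z .
\end{equation}
\end{lemma}

\begin{proof}
Between orders the inventory is a one-dimensional diffusion with bounded Borel coefficients and variance bounded away from zero. Such a diffusion exists and is unique in law, and its Green function is given by its scale function and speed measure \citep[Section 5.5]{KS1991}. Here the scale density is $1/E_q(s,\cdot)$, whose integral diverges at $+\infty$, and the speed density is $E_q(s,\cdot)/a_q$. So the expected occupation density of the process started at $S$ and stopped at $s$ is $\rho$. It decays exponentially, and hence a cycle has finite expected length and cost. The same holds for the period before the first order.

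By Fubini's theorem, $\int\mu_q\rho\dd y=S-s$. The expected profit of a cycle is therefore $\int(\gamma_F-\ell_q-h)\rho\dd y-K$, and the renewal-reward theorem gives \eqref{eq:cycle}.
\end{proof}

Define
\[
\Phi(\lambda)=\int_\R u_\lambda^+\dd z,\qquad \Phi_0(\lambda)=\int_\R g_\lambda^+\dd z .
\]

\begin{proposition}\label{prop:opt}
Under Assumptions \ref{as:mu} and \ref{as:h}, $L$ and $L_0$ are positive and are the unique solutions of $\Phi(L)=K$ and $\Phi_0(L_0)=K$. The $(s,S,q_L)$ policy with $(s,S)=\{u_L>0\}$ is optimal. Without noise, it is optimal to use the band $\{g_{L_0}>0\}$ and a price rule that attains the maximum defining $g_{L_0}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:ode}(2), the difference quotients of $u_\lambda(z)$ in $\lambda$ lie in $[1/\bar\mu,1/\underline\mu]$. Together with parts (1) and (3), this shows that $\Phi$ is finite and continuous, vanishes for $\lambda\le0$, is strictly increasing where it is positive, and is unbounded. So $\Phi(\lambda^*)=K$ for a unique $\lambda^*>0$, and $\{u_{\lambda^*}>0\}$ is an interval $(s,S)$. For $q=q_{\lambda^*}$, Fubini's theorem gives
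\[
\int_s^\infty(\lambda^*-\ell_q-h)\rho\dd y=\int_s^Su_{\lambda^*}\dd z=K .
\]
By Lemma \ref{lem:cycle}, the $(s,S,q)$ policy has loss $\lambda^*$.

Next fix $\lambda<\lambda^*$. We show that every admissible policy has loss at least $\lambda$. For $M>\lambda$, let $u^{(M)}$ be the solution in Lemma \ref{lem:ode} with $h$ replaced by $\min\{h,M\}$. By \eqref{eq:avg}, it is bounded and tends to $G(\lambda-M)<0$ at $\pm\infty$. By Lemma \ref{lem:ode}(2), it is nonincreasing in $M$, and
\[
0\le u^{(M)}(z)-u_\lambda(z)\le\frac1{\underline a}\int_z^\infty(h(y)-M)^+e^{-(y-z)/\bar\theta}\dd y\longrightarrow0
\qquad(M\to\infty).
\]
Since $\Phi(\lambda)<K$, we can choose $M$ with $\int(u^{(M)})^+\dd z\le K$. Let $f$ be a primitive of $u^{(M)}$. Then $f$ is $C^2$ and Lipschitz, each order raises $f(Z)$ by at most $K$, and
\begin{equation}\label{eq:sub}
a(p)f''(z)-\mu(p)f'(z)\le\ell(p)+h(z)-\lambda\qquad(p\in P,\ z\in\R).
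\end{equation}
It\^o's formula gives
\[
\E\Big[\int_0^t\big(\ell(p_\tau)+h(Z_\tau)\big)\dd\tau+KN_t\Big]\ge\lambda t+\E f(Z_t)-f(x).
\]
Because $\E y_t=\E Z_t-x+\E\int_0^t\mu(p_\tau)\dd\tau$, the expected profit on $[0,t]$ is at most
\[
(\gamma_F-\lambda)t+C(1+\E|Z_t|)
\]
for a constant $C$. If $\liminf_t\E|Z_t|/t=0$, it follows that $\AP\le\gamma_F-\lambda$. Otherwise $\E|Z_t|$ grows at least linearly in $t$. Since $h$ grows at least linearly, the expected cumulative holding/shortage cost then grows at least quadratically, and $\AP=-\infty$. Hence $L=\lambda^*$.

Without noise, let $\lambda$ be the unique root of $\Phi_0=K$, which is positive. A primitive $f$ of $g_\lambda^+$ satisfies \eqref{eq:sub} with the second-order term removed, so the same argument gives $L_0\ge\lambda$. The stated policy, with price rule $q$, has cycle length $T=\int\mathrm dz/\mu_q$ and cycle loss
\[
K+\int\frac{\ell_q+h}{\mu_q}\dd z=K+\lambda T-\int g_\lambda\dd z=\lambda T,
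\]
where the integrals run over $\{g_\lambda>0\}$. Hence $L_0=\lambda$.
\end{proof}

\section{Lower bounds for the loss}\label{sec:lower}

In this section $u=u_L$, $g=g_L$ and $(s,S)=\{u>0\}$. Thus $u(s)=u(S)=0$ and $\int_s^Su\dd z=K$. Since $u'(S)<0$, \eqref{eq:avg} gives
\begin{equation}\label{eq:gS}
g(S)>0 .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:harm}}]
For $w\in\R$, let $p^\circ(w)$ be the smallest minimizer of $\mu(p)w+\ell(p)$. This is a Borel function of $w$. We claim that
\begin{equation}\label{eq:key}
g(z)\ge u(z)-\theta\big(p^\circ(u(z))\big)u'(z)\qquad\text{for all }z .
\end{equation}
Fix $z$, write $p^\circ=p^\circ(u(z))$, and let $\hat p$ be a minimizer in \eqref{eq:ode}. The two minimizing properties give
\[
0\le\big[\mu(\hat p)u+\ell(\hat p)\big]-\big[\mu(p^\circ)u+\ell(p^\circ)\big]\le\big(a(\hat p)-a(p^\circ)\big)u' .
\]
If the right side is zero, then $p^\circ$ is also a minimizer in \eqref{eq:ode}, and we may take $\hat p=p^\circ$. If it is positive, then \eqref{eq:cond} implies $(\theta(\hat p)-\theta(p^\circ))u'\le0$. In both cases
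\[
g\ge\frac{L-h-\ell(\hat p)}{\mu(\hat p)}=u-\theta(\hat p)u'\ge u-\theta(p^\circ)u',
\]
which proves \eqref{eq:key}.

Now integrate \eqref{eq:key} over $[s,S]$. In the last term, substitute $w=u(z)$ separately on $[s,z^*]$ and on $[z^*,S]$. The two contributions cancel because $u(s)=u(S)$. Hence $\int_s^Sg\dd z\ge K$. By \eqref{eq:gS}, $g$ is also positive just to the right of $S$. Thus $\Phi_0(L)>K=\Phi_0(L_0)$, and so $L>L_0$.
\end{proof}

Without \eqref{eq:cond}, the area under $u^+$ can be much larger than the area under $g^+$. We control it by bounding the height of $u$ and the distance over which it stays positive in the backlog region.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gain}(1)}]
Let $r=L/L_0$. Since $\alpha,\beta\ge1$, we may assume $r\le1/8$. Define
\[
I=\{z:h(z)<L_0/4\},\qquad J=\{z:h(z)<L\},\qquad P'=\{p:\ell(p)\le L\}.
\]
Let $b$ be the length of $I$ and $\delta b$ the length of $J$. Then $\delta\le1$, and $\delta=4r$ when the costs are linear.

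\emph{Step 1: prices in $P'$ have a high demand rate.} Let $p\in P'$. Without noise, the policy with band $I$ and constant price $p$ has loss at most $L+L_0/4+K\mu(p)/b$. This loss is at least $L_0$, so
\begin{equation}\label{eq:mulow}
\mu(p)\ge\frac{L_0b}{2K}\qquad(p\in P').
\end{equation}

\emph{Step 2: the height of $u$.} Let $U=\max u$. By \eqref{eq:avg}, $U\le G(L)$, and the maximum defining $G(L)$ is attained in $P'$. Hence
\begin{equation}\label{eq:U1}
U\le2Kr/b .
\end{equation}
Let $p'$ minimize $a$ over $P'$. In the representation $u=u_L^{q_L}$, the integrand in \eqref{eq:uq} is positive only when $y\in J$ and $q_L(y)\in P'$. So $U\le L\delta b/a(p')$. Using $\bar a\le\alpha a(p')$, $\bar\theta\le\beta a(p')/\mu(p')$ and \eqref{eq:mulow}, we obtain
\begin{equation}\label{eq:U2}
U\bar a\le\alpha r\delta L_0b,\qquad U\bar\theta\le2K\beta r\delta .
\end{equation}

\emph{Step 3: the backlog region.} Let $i=\inf I\in(-b,0)$. By \eqref{eq:gS}, $S\in J\subset I$. By \eqref{eq:U1}, $\int_Iu^+\dd z\le2Kr\le K/4$. Therefore $s<i$ and
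\begin{equation}\label{eq:left}
\int_s^iu\dd z\ge\frac{3K}4,\qquad i-s\ge\frac{3K}{4U}\ge\frac{3b}{8r}.
\end{equation}
For $z\in[s,i]$, convexity gives
\[
h(z)\ge\frac{L_0}4\cdot\frac{|z|}{|i|}\ge L+\frac{L_0(i-z)}{4b}.
\]
Since $u\ge0$ on this interval and $\ell\ge0$, equation \eqref{eq:ode} yields
\[
u'(z)\ge\frac{u(z)}{\bar\theta}+\frac{L_0(i-z)}{4b\bar a}.
\]
Integrating over $[s,i]$ and using \eqref{eq:left}, we find
\[
U\ge u(i)\ge\frac{3K}{4\bar\theta}+\frac{9L_0b}{512\,r^2\bar a}.
\]
Comparing each term on the right with \eqref{eq:U2} gives
\[
\beta r\delta\ge\frac38,\qquad \alpha r^3\delta\ge\frac9{512}.
\]
With $\delta\le1$, these imply $r\ge\frac14\max\{\alpha^{-1/3},\beta^{-1}\}$. With $\delta=4r$, they imply $r\ge\frac14\max\{\alpha^{-1/4},\beta^{-1/2}\}$.
\end{proof}

\section{Examples attaining the lower bounds}\label{sec:examples}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gain}(2)}]
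For a power law, $\alpha=R^{|\eta|}$ and $\beta=R^{|\eta-1|}$. So the lower bounds follow from part (1).

For the upper bounds, take $K=1$, any $k>0$, and $a=\eps\mu^\eta$, with $\eps>0$ to be chosen. The demand curve depends on the sign of $\eta$.
\begin{itemize}
\item If $\eta>1$, let $\mu(p)=1/(p-k)$ on $P=[k+1/R,\,k+1]$. The rates fill $[1,R]$, $\gamma_F=1$ and $\ell=0$.
\item If $\eta<0$, let $\mu(p)=1/(p-k-1)$ on $P=[k+2,\,k+1+R]$. The rates fill $[1/R,1]$, $\gamma_F=2$ and $\ell=1-\mu$.
\end{itemize}
Let $p_1$ be the endpoint of $P$ with $\mu(p_1)=1$, and let $p_2$ be the other endpoint. In both cases
\[
a(p_1)=\theta(p_1)=\eps,\quad \ell(p_1)=0,\qquad
a(p_2)=\alpha\eps,\quad \theta(p_2)=\beta\eps,\quad \ell(p_2)\le1 .
\]
In both cases also $G(y)=y$ for $0\le y\le1$, so that
\begin{equation}\label{eq:Phi0ex}
\Phi_0(\lambda)=\int_\R(\lambda-h(z))^+\dd z\qquad(0\le\lambda\le1).
\end{equation}

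We will take $h(z)=h_0(z)+\delta z^2$, where $\delta\ge0$ and $h_0(z)=|z|$ for $z\le0$. For $0<Q\le\beta\eps$, consider the policy with $s=-Q$ and $S=0$ that charges $p_1$ when $z\ge0$ and $p_2$ when $z<0$. Put
\[
m=\int_0^Qe^{-t/(\beta\eps)}\dd t\ge(1-e^{-1})Q\ge Q/2 .
\]
The density in \eqref{eq:cycle} satisfies
\[
\rho(y)\le\frac{y+Q}{\alpha\eps}\quad(-Q<y<0),\qquad
\rho(y)=\frac m\eps e^{-y/\eps}\quad(y>0).
\]
In particular $\int\rho\dd y\ge m$. Since $\int_{-Q}^0(1+|y|)(y+Q)\dd y=Q^2/2+Q^3/6$, Lemma \ref{lem:cycle} gives
\begin{equation}\label{eq:ex}
L\le\frac2Q+\frac{Q+Q^2/3}{\alpha\eps}+\int_0^\infty h_0(\eps t)e^{-t}\dd t+C\delta ,
\end{equation}
where $C=\int y^2\rho\dd y/\int\rho\dd y$ is finite and does not depend on $\delta$.

\emph{Linear costs.} Take $h_0(z)=|z|$ and $\delta=0$. By \eqref{eq:Phi0ex}, $L_0=1$. Let
\[
r=R^{-\kappa_1}=\max\{\alpha^{-1/4},\beta^{-1/2}\},\qquad \eps=r,\qquad Q=1/r .
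\]
Then $1\le Q\le\beta\eps$, and \eqref{eq:ex} gives
\[
L\le2r+\frac4{3\alpha r^3}+r<5r .
\]

\emph{Convex costs.} Take $h_0(z)=z^-+((z-1)^+)^2$ and $\delta>0$. By \eqref{eq:Phi0ex},
\[
\Phi_0(\tfrac12)\le\tfrac18+\tfrac12\big(1+2^{-1/2}\big)<1,
\]
so $L_0>1/2$. Let
\[
r=R^{-\kappa_2}=\max\{\alpha^{-1/3},\beta^{-1}\},\qquad \eps=\frac1{1+\ln(1/r)},\qquad Q=\frac\eps r\le\beta\eps .
\]
The first term in \eqref{eq:ex} is $2r/\eps$. The second is $1/(\alpha r)+\eps/(3\alpha r^2)\le4r/3$. The third is $2\eps^2e^{-1/\eps}\le r$. Hence $L<5r/\eps$ for small $\delta$, and $L/L_0<10r(1+\ln(1/r))$.
\end{proof}

\begin{remark}
In the convex example, $\mu$ and $h$ satisfy all the smoothness and strict convexity assumptions of \cite{Yao2016}, so only the constant variance has been given up. In the linear example with $\eta>1$, we have $\gamma_F=1$ and $\gamma_0=0$, while $\gamma^*>1-5R^{-\kappa_1}$. A firm that only breaks even under deterministic demand thus earns nearly the frictionless profit under noisy demand when $R$ is large.
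\end{remark}

\section{Small noise}\label{sec:small}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:small}}]
Let $X(w)$ be the minimizer of $\nu w+c(\nu)$ over $[\underline\mu,\bar\mu]$, and let $\psi(w)$ be the minimum. Then $X$ is continuous and nonincreasing, $\psi'=X$, and $G=\psi^{-1}$. Consequently
\begin{equation}\label{eq:gprime}
g_\lambda'(z)=-\frac{h'(z)}{X(g_\lambda(z))}\qquad(z\ne0).
\end{equation}
Write $g^0=g_{L_0}$, so that $\nu(z)=X(g^0(z))$. By Assumption \ref{as:small}(c), there is a compact interval $W$ that contains $[0,g^0(0)]$ in its interior and on which $X$ takes values in $(\underline\mu,\bar\mu)$. For $w\in W$ and $\nu=X(w)$,
\begin{equation}\label{eq:derivs}
c'(\nu)=-w,\qquad G'(\psi(w))=\frac1\nu,\qquad G''(\psi(w))=\frac1{\nu^3c''(\nu)}.
\end{equation}
Put $\chi(\nu)=v(\nu)/\nu$, and write $L_\eps$ for the optimal loss at noise level $\eps$.

\emph{Step 1: convergence.} In \eqref{eq:avg} we have $\vartheta=\eps\omega$, where $\min\chi\le\omega\le\max\chi$. Integration by parts gives
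\begin{equation}\label{eq:uprime}
u_\lambda'(z)=\frac1{\omega(z)}\int_0^\infty g_\lambda'(z+\eps t)
\exp\Big(-\int_0^t\frac{\mathrm d\tau}{\omega(z+\eps\tau)}\Big)\dd t .
\end{equation}
Since $h$ is convex and polynomially bounded, $h'$ is polynomially bounded. By \eqref{eq:gprime} and \eqref{eq:uprime}, $u_\lambda'$ is therefore bounded on compact sets, uniformly in $\lambda$ and $\eps\le1$. It follows that $u_\lambda-g_\lambda=\eps\omega u_\lambda'=O(\eps)$ with the same uniformity.

For fixed $\lambda>0$, the set $\{u_\lambda>0\}$ is an interval, so its endpoints converge to the two zeros of $g_\lambda$. Hence $\Phi(\lambda)\to\Phi_0(\lambda)$, and monotonicity in $\lambda$ gives $L_\eps\to L_0$.

From now on, let $u=u_{L_\eps}$, $g=g_{L_\eps}$ and $(s_\eps,S_\eps)=\{u>0\}$. Both $u$ and $g$ converge to $g^0$ locally uniformly, and $s_\eps\to s_0$ and $S_\eps\to S_0$. Fix a compact interval $N$ that contains $[s_0,S_0]$ in its interior and is mapped by $g^0$ into the interior of $W$. Then $u(N)\subset W$ for small $\eps$.

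\emph{Step 2: expansion of the equation.} Let $w\in W$ and $\nu=X(w)$. As $\zeta\to0$, the minimizer of $n\mapsto nw+c(n)-v(n)\zeta$ tends to $\nu$. By the first-order condition, it equals $\nu+v'(\nu)\zeta/c''(\nu)+o(\zeta)$. Taylor's formula then gives
\[
\min_n\{nw+c(n)-v(n)\zeta\}=\psi(w)-v(\nu)\zeta-\frac{v'(\nu)^2}{2c''(\nu)}\zeta^2+o(\zeta^2),
\]
uniformly for $w\in W$. Take $w=u(z)$ and $\zeta=\eps u'(z)$. By \eqref{eq:ode}, the left side is $L_\eps-h(z)$. Applying $G$ and using \eqref{eq:derivs}, we obtain, uniformly on $N$,
\begin{equation}\label{eq:expand}
g=u-\eps\chi(X(u))u'-\eps^2\big[H(X(u))+o(1)\big](u')^2,
\qquad H(\nu)=\frac{v'(\nu)^2-\chi(\nu)^2}{2\nu c''(\nu)}.
\end{equation}
Compare this with $u-g=\eps\omega u'$. It follows that $\omega\to\chi(X(g^0))$ uniformly on $N$, provided we set $\omega=\chi(X(u))$ at the one point where $u'=0$, as we may. Dominated convergence in \eqref{eq:uprime} now gives
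\begin{equation}\label{eq:conv}
u'(z_\eps)\to(g^0)'(z)\qquad\text{whenever }z_\eps\to z\in[s_0,S_0]\setminus\{0\}.
\end{equation}

\emph{Step 3: comparison of areas.} Integrate \eqref{eq:expand} over $[s_\eps,S_\eps]$. The term of order $\eps$ integrates to zero exactly, because $u$ vanishes at both endpoints. By \eqref{eq:conv} and bounded convergence,
\begin{equation}\label{eq:area1}
\int_{s_\eps}^{S_\eps}g\dd z=K-\eps^2\int_{s_0}^{S_0}H(\nu(z))\,(g^0)'(z)^2\dd z+o(\eps^2).
\end{equation}
The difference $\Phi_0(L_\eps)-\int_{s_\eps}^{S_\eps}g\dd z$ is the integral of $|g|$ over the two short intervals that join $s_\eps$ and $S_\eps$ to the nearby zeros of $g$. By \eqref{eq:expand} and \eqref{eq:conv},
\[
g(S_\eps)=-\eps\chi(\nu_0)(g^0)'(S_0)+o(\eps).
\]
On the short interval at $S_\eps$, \eqref{eq:gprime} gives $g'=(g^0)'(S_0)+o(1)$, and $(g^0)'(S_0)\ne0$. So this interval contributes $\frac12\eps^2\chi(\nu_0)^2|(g^0)'(S_0)|+o(\eps^2)$. The same calculation applies at $s_\eps$. Adding these contributions to \eqref{eq:area1} yields
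\begin{align*}
\frac{\Phi_0(L_\eps)-\Phi_0(L_0)}{\eps^2}\longrightarrow{}&
\frac{\chi(\nu_0)^2}2\big(|(g^0)'(s_0)|+|(g^0)'(S_0)|\big)\\
&-\int_{s_0}^{S_0}H(\nu(z))\,(g^0)'(z)^2\dd z .
\end{align*}
Differentiation under the integral gives $\Phi_0'(L_0)=T_0>0$. Substituting $(g^0)'(z)=-h'(z)/\nu(z)$ proves \eqref{eq:Lambda}.

Finally, differentiating $c'(\nu(z))=-g^0(z)$ gives $h'(z)\dd z=\nu c''(\nu)\dd\nu$. With linear costs, this change of variable on each of $(s_0,0)$ and $(0,S_0)$ turns \eqref{eq:Lambda} into \eqref{eq:Lambdalin}.
\end{proof}

\section{Conclusions}\label{sec:concl}

When backlog is allowed, the relative value function of the Brownian pricing and inventory model is convex near the reorder point. For variance proportional to $\mu^\eta$ with $0\le\eta\le1$, this convexity is never enough to recover the deterministic profit. For every other exponent, noise can remove almost all of the loss when the range of demand rates is wide, and Theorem \ref{thm:gain} gives the best possible power of that range. Two questions remain open: the exact logarithmic factor for convex costs, and a characterization of all variance functions on a given interval of rates for which noise is always harmful.

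\appendix

\section{Proof of Lemma \ref{lem:ode}}\label{app}

We omit the subscript $\lambda$ from $u$, $u^q$ and $g$.

(1) Since $a>0$, equation \eqref{eq:ode} is equivalent to $u'=F(z,u)$, where
\[
F(z,w)=\min_{p\in P}\frac{\mu(p)w+\ell(p)+h(z)-\lambda}{a(p)}.
\]
The function $F$ is continuous, its difference quotients in $w$ lie in $[1/\bar\theta,1/\underline\theta]$, and $F(z,g(z))=0$. So solutions exist globally, and each satisfies $\vartheta u'=u-g$ for some Borel function $\vartheta$ with values in $[\underline\theta,\bar\theta]$. Moreover, any two solutions $u$ and $\tilde u$ satisfy
\begin{equation}\label{eq:contract}
|u(z)-\tilde u(z)|\le e^{-(y-z)/\bar\theta}\,|u(y)-\tilde u(y)|\qquad(z\le y).
\end{equation}
Let $u_n$ be the solution with $u_n(n)=0$. Variation of constants gives
\[
|u_n(z)|\le\frac1{\underline\theta}\int_z^\infty|g(y)|e^{-(y-z)/\bar\theta}\dd y\qquad(z\le n).
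\]
The right side is polynomially bounded and does not depend on $n$. By \eqref{eq:contract}, the $u_n$ converge locally uniformly to a polynomially bounded solution. The same inequality shows that there is only one such solution. Variation of constants on $[z,\infty)$ gives \eqref{eq:avg}.

(2) For any price rule $q$, \eqref{eq:ode} gives
\[
u'(y)-\frac{u(y)}{\theta_q(y)}\le\frac{\ell_q(y)+h(y)-\lambda}{a_q(y)}.
\]
Multiplying by $E_q(z,y)$ and integrating over $y\in[z,\infty)$ shows that $u\ge u^q$. The smallest minimizer in \eqref{eq:ode} is lower semicontinuous in $z$, and hence Borel. For that rule the inequality is an equality.

(3) Under Assumption \ref{as:h}, $g$ is bounded above, tends to $-\infty$ at $\pm\infty$, and is strictly decreasing on $[0,\infty)$. The average in \eqref{eq:avg} puts weight at least $1-e^{-1/\bar\theta}$ on $[z,z+1]$, so $u\to-\infty$ at $\pm\infty$. It also shows that $u<g$, and hence $u'<0$, on $[0,\infty)$.

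Suppose that $u(z_0)=g(z_0)$ for some $z_0<0$. Then $u'(z_0)=0$, while the difference quotients of $g$ near $z_0$ are bounded below by a positive constant. So $u-g$ is positive just to the left of $z_0$ and negative just to the right. A continuous function all of whose zeros are of this kind has at most one zero. The maximizer $z^*$ of $u$ is such a zero. Since $u'$ has the sign of $u-g$, the claim follows. \qed

\begin{thebibliography}{99}

\bibitem[Bather(1966)]{Bather1966}
Bather, J. A. (1966). A continuous time inventory model. \emph{Journal of Applied Probability} 3, 538--549.

\bibitem[Cao and Yao(2018)]{CaoYao2018}
Cao, P. and Yao, D. (2018). Optimal drift rate control and impulse control for a stochastic inventory/production system. \emph{SIAM Journal on Control and Optimization} 56. arXiv:1611.01944.

\bibitem[Chao and Zhou(2006)]{ChaoZhou2006}
Chao, X. and Zhou, S. X. (2006). Joint inventory-and-pricing strategy for a stochastic continuous-review system. \emph{IIE Transactions} 38, 401--408.

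\bibitem[Chen et~al.(2010)]{CWY2010}
Chen, H., Wu, O. Q. and Yao, D. D. (2010). On the benefit of inventory-based dynamic pricing strategies. \emph{Production and Operations Management} 19, 249--260.

\bibitem[Chen and Simchi-Levi(2004)]{CSL2004}
Chen, X. and Simchi-Levi, D. (2004). Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: the infinite horizon case. \emph{Mathematics of Operations Research} 29, 698--723.

\bibitem[Gallego and van Ryzin(1994)]{GvR1994}
Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. \emph{Management Science} 40, 999--1020.

\bibitem[Helmes et~al.(2017)]{HSZ2017}
Helmes, K. L., Stockbridge, R. H. and Zhu, C. (2017). Continuous inventory models of diffusion type: long-term average cost criterion. \emph{Annals of Applied Probability} 27. arXiv:1510.06656.

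\bibitem[Karatzas and Shreve(1991)]{KS1991}
Karatzas, I. and Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem[Pestien and Sudderth(1985)]{PS1985}
Pestien, V. C. and Sudderth, W. D. (1985). Continuous-time red and black: how to control a diffusion to a goal. \emph{Mathematics of Operations Research} 10, 599--611.

\bibitem[Rajan et~al.(1992)]{RRS1992}
Rajan, A., Rakesh and Steinberg, R. (1992). Dynamic pricing and ordering decisions by a monopolist. \emph{Management Science} 38, 240--262.

\bibitem[Ridder et~al.(1998)]{RLS1998}
Ridder, A., van der Laan, E. and Salomon, M. (1998). How larger demand variability may lead to lower costs in the newsvendor problem. \emph{Operations Research} 46, 934--936.

\bibitem[Wei and Yao(2020)]{WeiYao2020}
Wei, B. and Yao, D. (2020). Ergodic inventory control with diffusion demand and general ordering costs. arXiv:2012.02912.

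\bibitem[Yao(2016)]{Yao2016}
Yao, D. (2016). Joint pricing and inventory control for a stochastic inventory system with Brownian motion demand. arXiv:1608.03033.

\bibitem[Zheng(1992)]{Zheng1992}
Zheng, Y.-S. (1992). On properties of stochastic inventory systems. \emph{Management Science} 38, 87--103.

\end{thebibliography}

\end{document}
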